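\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\N{\mathbb N}\def\Z{\mathbb Z}\def\T{\mathbb T}
\def\E{\mathbb E}\def\P{\mathbb P}\def\W{\mathbb W}
\def\m{\mathfrak m}\def\d{\mathrm d}\def\ii{\mathrm i}\def\vv{\varepsilon}
\def\F{\mathcal F}\def\G{\mathcal G}\def\cN{\mathcal N}
\def\cD{\mathcal D}\def\cJ{\mathcal J}\def\cW{\mathcal W}
\def\sE{\mathsf E}\def\sD{\mathsf D}
\def\tE{\widetilde{\mathsf E}}\def\tD{\widetilde{\mathsf D}}

\title{\bf Optimal Wasserstein Rates for Subordinated Fractional Brownian Motions on the Flat Torus under Bi-Lipschitz Time Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
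\allowdisplaybreaks
\maketitle

\begin{abstract}
Li and Wu estimated the Wasserstein distance between the empirical measure of a subordinated fractional Brownian motion on $\T^d$ and the uniform distribution. We determine how far their rates improve when the same trajectory may be traversed at a variable speed in $[1/\Lambda,\Lambda]$, for any fixed $\Lambda>1$. Let $H$ be the Hurst index, let the Laplace exponent of the subordinator be of order $\lambda^\alpha$ at infinity, $0<\alpha\le1$, and put $\theta=d-\alpha/H$. For $1\le p<\infty$, the least expected $\W_p$ distance at a given large time $t$, over adapted time changes, is of order $1/t$ if $\theta<1$, $\sqrt{\log t}/t$ if $\theta=1$, and $t^{-1/\theta}$ if $\theta>1$. Thus the critical dimension drops from $2+\alpha/H$ to $1+\alpha/H$. For time changes that may depend on the future, the order is $t^{-1/\theta}$ whenever $\theta>0$. If $\theta=1$ and one adapted time change has to serve for all $t$, then $O(\log t/t)$ can be achieved and $o(\log t/t)$ cannot.
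\end{abstract}

\section{Introduction and main results}
Let $\rho$ be the geodesic distance and $\m$ the uniform distribution on the flat torus $\T^d=\R^d/\Z^d$. For $p\in[1,\infty)$, the Wasserstein distance between two Borel probability measures on $\T^d$ is
$$\W_p(\mu,\nu)=\inf_\pi\Big(\int\rho(x,y)^p\,\pi(\d x,\d y)\Big)^{1/p},$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. This paper asks how close to $\m$ the empirical measure of a subordinated fractional Brownian motion can be brought by adjusting the speed along its trajectory. We first describe the process and the adjustments that are allowed.

Let $H\in(0,1)$. We realize the fractional Brownian motion (fBM) on $\R^d$ by the formula of Mandelbrot and Van Ness \cite{MvN},
$$X^H_y=c_H\int_{-\infty}^y\big[(y-z)^{H-1/2}-|z|^{H-1/2}1_{\{z<0\}}\big]\,\d W_z,\quad y\ge0,$$
where $W$ is a two-sided Brownian motion on $\R^d$ and $c_H$ makes $X_1^H$ standard normal.

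Let $B$ be a Bernstein function with $B(0)=0$, and let $S$ be a subordinator, independent of $W$, with $\E e^{-\lambda S_s}=e^{-sB(\lambda)}$. For $\alpha\in(0,1]$ we write, as in \cite{LW},
$$B\in\mathbf B^\alpha\ \text{ if }\ \liminf_{\lambda\to\infty}\lambda^{-\alpha}B(\lambda)>0,\qquad
B\in\mathbf B_\alpha\ \text{ if }\ \limsup_{\lambda\to\infty}\lambda^{-\alpha}B(\lambda)<\infty .$$
The subordinated fractional Brownian motion (sfBM) on the torus is $Y_s=X^H_{S_s}$ mod $\Z^d$. The choice $B(\lambda)=\lambda$ gives the fBM itself. All rates will be expressed through
$$\theta:=d-\alpha/H.$$

Fix $\Lambda>1$. A \emph{clock} is a process $(\tau_t)_{t\ge0}$ with $\tau_0=0$ and
$$\Lambda^{-1}(t-t')\le\tau_t-\tau_{t'}\le\Lambda(t-t'),\quad 0\le t'\le t .$$
It may depend on $Y$ in any way. Let $\F_s$ be the completed $\sigma$-field generated by $(S_v)_{v\le s}$, $(W_{z\wedge S_s})_{z\in\R}$ and an auxiliary random variable independent of $(S,W)$. It contains the history of $Y$ up to time $s$. A clock is \emph{adapted} if every $\tau_t$ is an $(\F_s)$-stopping time. We study
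$$\mu_t^\tau=\frac1t\int_0^t\delta_{Y_{\tau_u}}\,\d u,\quad t>0 .$$

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants, and the threshold beyond which $t$ is called large, may depend on $d,H,\alpha,B,\Lambda$ and on exponents such as $p$. They never depend on the time or on the clock.

For the identity clock, Li and Wu \cite[Theorem 1.1]{LW} proved that
\begin{equation}\label{old}
\E[\W_p(\mu_t^{\rm id},\m)]\lesssim
\begin{cases}t^{-1/2},&\theta<2,\\ \sqrt{\log t/t},&\theta=2,\\ t^{-1/\theta},&\theta>2.\end{cases}
\end{equation}
They assume $B\in\mathbf B^\alpha$ when $H=1/2$, and otherwise that $\alpha<1$ and the L\'evy measure dominates $cy^{-1-\alpha}\d y$. For $B\in\mathbf B_\alpha$ and $\theta>0$ they also proved the lower bound $t^{-1/\theta}$ \cite[Theorem 1.3(2)]{LW}, which meets \eqref{old} only if $\theta>2$. Our first result shows what a well chosen clock achieves.

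\begin{thm}[Upper bound estimates]\label{TU}
Let $H\in(0,1)$, $\Lambda>1$, $p\in[1,\infty)$ and $B\in\mathbf B^\alpha$ with $\alpha\in(0,1]$.
\begin{itemize}
\item[\rm(1)] If $\theta>0$, then for every large $t$ there is a clock $\tau$ with $\E[\W_p(\mu_t^\tau,\m)]\lesssim t^{-1/\theta}$.
\item[\rm(2)] For every large $t$ there is an adapted clock $\tau$ with
\begin{equation}\label{rate}
\E[\W_p(\mu_t^\tau,\m)]\lesssim\mathcal R(t):=
\begin{cases}t^{-1},&d<1+\alpha/H,\\ t^{-1}\sqrt{\log t},&d=1+\alpha/H,\\ t^{-\frac1{d-\alpha/H}},&d>1+\alpha/H.\end{cases}
\end{equation}
If $d\ne1+\alpha/H$, the same clock can be used for all large $t$.
\end{itemize}
\end{thm}

Neither bound can be improved, however large the fixed number $\Lambda$ is.

\begin{thm}[Lower bound estimates]\label{TL}
Let $H\in(0,1)$, $\Lambda>1$ and $B\in\mathbf B^\alpha\cap\mathbf B_\alpha$ with $\alpha\in(0,1]$. Let $t$ be large.
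\begin{itemize}
\item[\rm(1)] If $\theta>0$, every clock satisfies $\E[\W_1(\mu_t^\tau,\m)]\gtrsim t^{-1/\theta}$.
\item[\rm(2)] Every adapted clock satisfies $\E[\W_1(\mu_t^\tau,\m)]\gtrsim\mathcal R(t)$.
\end{itemize}
\end{thm}

\begin{rem}
Under the assumptions of Theorem \ref{TL}, the lower bound $t^{-1/\theta}$ of Li and Wu is therefore the optimal rate over all clocks, in the whole range $\theta>0$. Adapted clocks attain it if and only if $\theta>1$. For every $\theta\le2$ they improve on \eqref{old}, even when $\Lambda$ is close to $1$.
\end{rem}

In the critical dimension, the clock of Theorem \ref{TU}(2) is designed for one terminal time. The next theorem gives the exact price of not knowing that time.

\begin{thm}[One clock for all times]\label{TC}
Let $H\in(0,1)$, $\Lambda>1$, $B\in\mathbf B^\alpha$ with $\alpha\in(0,1]$, and $d=1+\alpha/H$.
\begin{itemize}
\item[\rm(1)] There is an adapted clock $\tau$ such that, for every $p\in[1,\infty)$ and all large $t$,
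$$\E[\W_p(\mu_t^\tau,\m)]\lesssim\frac{\log t}{t}.$$
\item[\rm(2)] If also $B\in\mathbf B_\alpha$, then for every adapted clock and all large $T$,
$$\frac1T\int_0^Tt\,\E[\W_1(\mu_t^\tau,\m)]\,\d t\gtrsim\log T .$$
In particular, no adapted clock has $\E[\W_1(\mu^\tau_t,\m)]=o(\log t/t)$.
\end{itemize}
\end{thm}

\begin{rem}
Brownian motion on $\T^3$ and the Cauchy process on $\T^2$ are critical. For each of them, and every finite $p\ge1$, there are four different sharp rates.
\begin{center}
\begin{tabular}{l|l}
identity clock \cite{LW} & $t^{-1/2}$\\
one adapted clock for all $t$ & $t^{-1}\log t$\\
adapted clock chosen for a given $t$ & $t^{-1}\sqrt{\log t}$\\
arbitrary clock chosen for a given $t$ & $t^{-1}$
\end{tabular}
\end{center}
The second line is sharp in the averaged sense of Theorem \ref{TC}(2).
\end{rem}

Our motivation is that the rates \eqref{old} leave little room for improvement as long as the process is unchanged. They are sharp for the fBM \cite{HMT}, and for $H=1/2$ and $B\in\mathbf B^\alpha\cap\mathbf B_\alpha$ \cite{LW}. The same rates govern diffusions and their subordinations on compact manifolds \cite{WW,WWZ,SW}. In these works the subordinator is a time change that ignores the trajectory, and it is natural to ask what is gained by one that observes it.

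The following heuristic explains the answer for $\theta>0$. A ball of radius $r$ is visited about once in $r^{-\theta}$ units of time. A visit changes the occupation density at scale $r$ by about $r^{-\theta}$, and an adapted clock can correct this only afterwards. Scale $r$ should thus contribute $r^{1-\theta}$ to $t\W_p$. When $\theta=1$, about $\log t$ scales contribute equally, and they add in squares. If the terminal time is known, the scales can be corrected one after another, from fine to coarse. Otherwise they must share the available range of speeds, which costs a second factor $\sqrt{\log t}$.

The closest earlier work known to us concerns independent samples. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR} showed that online thinning or reweighting gives polylogarithmic discrepancy; see \cite{EJJ} for an improvement. Their idea of pushing each Haar coefficient towards zero underlies Section \ref{SU}. A gap between terminal and all-time objectives appears in Lei's work on two-sample thinning \cite{Lei}. Self-interacting dynamics \cite{BR,DHE} also use feedback from the occupation measure, but they alter the trajectory. The complex Riesz product in Section \ref{SC} goes back to Salem and Zygmund \cite{SZ}, and Hal\'asz \cite{Hal} used it in discrepancy theory. We know of no earlier determination of the optimal rates under time change, even for Brownian motion.

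Section 2 collects estimates for the sfBM and for Wasserstein distances. Theorems \ref{TU}, \ref{TL} and \ref{TC} are proved in Sections \ref{SU}, \ref{SL} and \ref{SC}, respectively. The appendix controls the memory of the fBM at times selected by an adapted clock.

\section{Preparations}
From now on $B\in\mathbf B^\alpha$ and $\gamma:=\alpha/H$. We write $\|\cdot\|_p$ for the norm of $L^p(\m)$ and $\mu(f)$ for $\int f\,\d\mu$, and we identify a function $f$ with the measure $f\m$.

The inverse of a clock has the form $A_s=\int_0^sw_v\,\d v$, with a \emph{weight} $w_v\in[\Lambda^{-1},\Lambda]$, and every such weight defines a clock. The clock is adapted exactly when the process $A$ is. A change of variables gives
$$t\mu_t^\tau=\cN_{\tau_t},\qquad\text{where}\quad\cN_s:=\int_0^sw_v\,\delta_{Y_v}\,\d v .$$

For $s\ge0$ put $S^{(s)}_v=S_{s+v}-S_s$ and decompose
\begin{equation}\label{MR}
X^H_{S_s+y}=M_s(y)+R_s(y),\qquad R_s(y):=c_H\int_0^y(y-z)^{H-1/2}\,\d W_{S_s+z}.
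\end{equation}
The function $M_s$ is $\F_s$-measurable. Moreover $\F_s$, $S^{(s)}$ and $R_s$ are independent, and the laws of the last two do not depend on $s$. The continuous centered Gaussian process $R_s$ satisfies
$${\rm Cov}(R_s(y))=cy^{2H}{\rm I}_d,\qquad{\rm Cov}(R_s(y')-R_s(y))\le|y'-y|^{2H}{\rm I}_d.$$
These facts, and the next lemma, extend to stopping times with countably many values, by splitting according to the value.

\begin{lem}\label{dens}
Given $\F_s$, the variable $Y_{s+v}$ has a density $\varrho$ with
\begin{equation}\label{omega}
\|\varrho-1\|_\infty\le\omega(v):=C\big(v^{-d/\gamma}1_{\{v\le1\}}+v^{-2}1_{\{v>1\}}\big),\quad v>0.
\end{equation}
Suppose that $\theta>0$, $0<r\le1$, $0\le f\lesssim r^{-d}$ and $\m(f)=1$. Then
\begin{equation}\label{green}
\E\Big[\int_s^{s+h}f(Y_v)\,\d v\,\Big|\,\F_s\Big]\le C(r^{-\theta}+h),
\end{equation}
and for every interval $I\subset[s,\infty)$ of length $h$ and every $q\in\N$,
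\begin{equation}\label{kac}
\E\Big[\Big(\int_If(Y_v)\,\d v\Big)^q\,\Big|\,\F_s\Big]\le q!\,\big(C(r^{-\theta}+h)\big)^{q-1}\,\E\Big[\int_If(Y_v)\,\d v\,\Big|\,\F_s\Big].
\end{equation}
\end{lem}
\begin{proof}
By concavity, $B(\lambda)\gtrsim\min\{\lambda,\lambda^\alpha\}$. Hence, for $a>0$,
\begin{equation}\label{neg}
\E[S_v^{-a}]=\frac1{\Gamma(a)}\int_0^\infty\lambda^{a-1}e^{-vB(\lambda)}\,\d\lambda\lesssim v^{-a}+v^{-a/\alpha}.
\end{equation}
By \eqref{MR}, the $k$-th Fourier coefficient of the conditional law has modulus at most $\E\exp(-c|k|^2S_v^{2H})$. The sum over $k\ne0$ is $\lesssim\E[S_v^{-a}]$ for every $a\ge Hd$. Taking $a=Hd$ for $v\le1$ and $a=\max\{Hd,2\}$ for $v>1$ gives \eqref{omega}.

For \eqref{green}, use $f\lesssim r^{-d}$ on $[s,s+r^\gamma]$ and \eqref{omega} afterwards. For \eqref{kac}, order the $q$ times as in Kac's moment formula, and integrate out the last $q-1$ of them by \eqref{green}.
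\end{proof}

We turn to upper estimates for $\W_p$, $2\le p<\infty$. If $\m(f)=0$, let $\|f\|_{-1,p}=\|\nabla(-\Delta)^{-1}f\|_p$. Since the Riesz transforms are bounded, this norm is comparable to $\sup\{\m(fg):\|\nabla g\|_{p'}\le1\}$, where $p'=p/(p-1)$. In particular $\|{\rm div}F\|_{-1,p}\lesssim\|F\|_p$. By \cite[Theorem 2]{Led}, $\W_p(f\m,\m)\le p\|f-1\|_{-1,p}$ for probability densities $f$.

Let $\cD_j$ be the partition of $\T^d=[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$. Let $\sE_j$ be the orthogonal projection onto the functions that are constant on each cube of $\cD_j$. Let $\tE_j$ be the one onto the functions that are affine on each cube, as in Alpert's construction \cite{Alp}. Both act on finite signed measures. Put $\sD_0=\sE_0$ and $\sD_j=\sE_j-\sE_{j-1}$, and define $\tD_j$ likewise. Moving mass inside cubes gives
\begin{equation}\label{WJ}
\W_p(\mu,\m)\lesssim2^{-J}+\|(\sE_J-\sE_0)\mu\|_{-1,p},
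\end{equation}
and the Poincar\'e inequality on cubes gives
\begin{equation}\label{poin}
\|f\|_{-1,p}\lesssim2^{-j}\|f\|_p\quad\text{if }\sE_jf=0 .
\end{equation}

The range of $\sD_j$ has the orthogonal basis $\Psi_j$ of Haar functions, normalized by $\|\psi\|_\infty=1$. Each of them is supported in a cube $Q\in\cD_{(j-1)\vee0}$, and there are boundedly many per cube. The range of $\tD_j$ has an orthogonal basis $\widetilde\Psi_j$ with the same properties, obtained by rescaling finitely many functions. In both cases the coefficients of a signed measure $\zeta$ satisfy
$$\zeta[\psi]:=\zeta(\psi)/\m(\psi^2),\qquad|\zeta[\psi]|\lesssim|\zeta|(Q)/\m(Q).$$
The affine version is needed in order to add scales in squares.

\begin{lem}\label{alp}
For $2\le p<\infty$, $J\ge0$ and every finite signed measure $\zeta$,
$$\|(\sE_J-\sE_0)\zeta\|_{-1,p}\lesssim\Big(\sum_{j=0}^J4^{-j}\|\tD_j\zeta\|_p^2\Big)^{1/2}.$$
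\end{lem}
\begin{proof}
We may assume $\zeta(\T^d)=0$. Let $f_j=\tD_j\zeta$ and $f=\sum_{j\le J}f_j$, so that $\sE_J\zeta=\sE_Jf$. By \eqref{poin} and the Cauchy--Schwarz inequality, $f_0$ and $f-\sE_Jf$ obey the required bound. It remains to treat $\sum_{j=1}^Jf_j$.

Let $\|\nabla g\|_{p'}\le1$, and let $g=\m(g)+\sum_{k\ge0}g_k$ be its Littlewood--Paley decomposition. Since $1<p'\le2$, the numbers $b_k=2^k\|g_k\|_{p'}$ satisfy $\sum b_k^2\lesssim1$. For $j\ge1$, the function $f_j$ is orthogonal to affine functions on each cube of $\cD_{j-1}$. Therefore
$$|\m(f_jg_k)|\lesssim\|f_j\|_p\min\{\|g_k\|_{p'},4^{-j}\|\nabla^2g_k\|_{p'}\}\lesssim2^{-|j-k|}\,2^{-j}\|f_j\|_p\,b_k .$$
Sum over $j$ and $k$, and use Young's inequality.
\end{proof}

For the lower bounds we use square functions. For $\chi\in C_c^\infty(\R^d)$ write $\chi_r=r^{-d}\chi(\cdot/r)$. We regard $\chi_r$ as a function on $\T^d$ when its support lies in the ball of radius $1/4$ about the origin.

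\begin{lem}\label{LP}
Let $\int\chi=0$, and let $\cJ$ be a set of $N$ integers $j$ for which $\chi_{2^{-j}}$ has such a support. With constants depending only on $\chi$, for bounded functions $f_j$,
\begin{equation}\label{LP1}
\Big\|\sum_{j\in\cJ}\chi_{2^{-j}}*f_j\Big\|_4\lesssim\sqrt N\max_j\|f_j\|_\infty .
\end{equation}
If $\mu$ is a probability measure, $z_j=2^{-j}\mu*\chi_{2^{-j}}$ and $\lambda>0$, then
\begin{equation}\label{LP2}
\W_1(\mu,\m)\gtrsim\|z_j\|_1,\qquad
\W_1(\mu,\m)\gtrsim\lambda\sqrt N\Big(\frac1N\sum_{j\in\cJ}\m(|z_j|>\lambda)\Big)^{3/2}.
\end{equation}
\end{lem}
\begin{proof}
For a smooth compactly supported kernel $\chi$ of integral zero, the map $f\mapsto(\sum_j|f*\chi_{2^{-j}}|^2)^{1/2}$ is bounded on $L^q(\R^d)$ for $1<q<\infty$, and is of weak type $(1,1)$ \cite[Theorem 6.1.2]{Gra}. By the support condition these bounds pass to $\T^d$. The weak type bound passes to finite measures by mollification. Inequality \eqref{LP1} follows by duality from the case $q=4/3$.

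Transport along geodesics gives a vector measure $F$ with ${\rm div}F=\mu-\m$ and $|F|(\T^d)\le\W_1(\mu,\m)$. Then $z_j=\sum_lF_l*(\partial_l\chi)_{2^{-j}}$. This proves the first part of \eqref{LP2}, and also
$$y\,\m\Big(\sum_{j\in\cJ}z_j^2>y^2\Big)\lesssim\W_1(\mu,\m),\quad y>0 .$$
Let $\phi$ be the average appearing in \eqref{LP2}. On a set of measure at least $\phi/2$, at least $N\phi/2$ of the $|z_j|$ exceed $\lambda$. Take $y=\lambda\sqrt{N\phi/2}$.
\end{proof}

Finally, recall the Burkholder--Rosenthal inequality \cite{Bur}. For martingale differences $(d_i)$ and $q\ge2$,
\begin{equation}\label{ros}
\E\max_n\Big|\sum_{i\le n}d_i\Big|^q\lesssim\E\Big(\sum_i\E[d_i^2\,|\,\G_{i-1}]\Big)^{q/2}+\sum_i\E|d_i|^q ,
\end{equation}
where $(\G_i)$ is the underlying filtration.

\section{Upper bounds}\label{SU}
We may assume that $p\ge2$ is an integer. We may also assume $\theta>0$. Indeed, if $\theta\le0$, we decrease $\alpha$ until $\theta=1/2$, which preserves $B\in\mathbf B^\alpha$ and does not change $\mathcal R$.

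\subsection{Reduction to a discrete control problem}\label{red}
Fix $\kappa\in(0,1)$ with $(1-\kappa)^{-2}\le\Lambda$, and $L>1$ with $\omega(L)\le\kappa$. For integers $b\ge0$ let
$$I_b=[bL,(b+1)L),\qquad\ell_b=\frac1L\int_{I_b}\delta_{Y_s}\,\d s .$$
Applying \eqref{kac} to $1_Q/\m(Q)$ and averaging over $Q\in\cD_j$, we get
\begin{equation}\label{block}
\|\sE_j\ell_b\|_{L^q(\P\otimes\m)}\lesssim2^{j\theta},\quad q\in\N .
\end{equation}
For $b\ge1$, the measure $\E[\ell_b\,|\,\F_{(b-1)L}]$ has a continuous density $\varrho_b$ with $|\varrho_b-1|\le\kappa$.

We divide the blocks $b\ge1$ into two \emph{streams} $\iota\in\{0,1\}$. The $n$-th block of stream $\iota$ is $b=2n-\iota$, and its filtration is $\G_n=\F_{(2n-\iota+1)L}$. A \emph{control} is a sequence of $\G_{n-1}$-measurable random functions $u_n:\T^d\to[-\kappa,\kappa]$. Given a control for each stream, put $w=1$ on $I_0$ and
$$w_s=\frac{1+u_n(Y_s)}{\varrho_b(Y_s)},\quad s\in I_b,\ b=2n-\iota .$$
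This defines an adapted clock. The two streams are treated identically, so we usually omit $\iota$. Set
$$\nu_n=\frac{1+u_n}{\varrho_b}\,\ell_b,\qquad\xi_n=\nu_n-(1+u_n)\m,\qquad Z_n=\sum_{i=1}^n(\nu_i-\m)=\sum_{i=1}^n(u_i+\xi_i).$$
Because we divided by $\varrho_b$, we have $\E[\xi_n\,|\,\G_{n-1}]=0$, although $Y$ need not be Markov. By \eqref{kac}, whatever the control,
\begin{equation}\label{mom}
\E\Big[\Big(\frac{|\xi_n|(Q)}{\m(Q)}\Big)^q\,\Big|\,\G_{n-1}\Big]\le q!\,C^q\,2^{j\theta(q-1)},\quad Q\in\cD_j,\ q\in\N,
\end{equation}
with $C$ independent of $q$.

For a real sequence $e=(e_i)_{i\ge1}$, let $e^*(n,h)$ be the maximum of $|\sum_{i\in I}e_i|$ over intervals $I\subset(n-h,n]$ of positive integers. From \eqref{ros} and \eqref{mom},
\begin{equation}\label{max}
\|e^*(n,h)\|_{L^q(\P)}\lesssim(h2^{j\theta})^{1/2},\quad h\ge2^{j\theta},
\end{equation}
whenever $e_i=\xi_i[\psi]$ with $\psi\in\Psi_j\cup\widetilde\Psi_j$, or $e_i=\xi_i(Q)/\m(Q)$ with $Q\in\cD_j$.

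Let $n(t)$ be the largest $n$ with $(2n+1)L\le t$. For $n=n(t)$ and $s=(2n+1)L$,
\begin{equation}\label{Ns}
\cN_s=L\ell_0+L(Z_n^0+Z_n^1)+2nL\,\m .
\end{equation}
The next lemma passes from $s$ to the random time $\tau_t$.

\begin{lem}\label{trans}
Let $n=n(t)$. Suppose that $\|Z^\iota_n(\T^d)\|_{L^q(\P)}\lesssim1$ for both streams and every $q$. Then, for all $J\ge0$,
$$\E[\W_p(\mu_t^\tau,\m)]\lesssim2^{-J}+\frac1t\Big(\sum_{j=0}^J4^{j(\theta-1)}\Big)^{1/2}+\frac1t\sum_{\iota=0,1}\E\|(\sE_J-\sE_0)Z_n^\iota\|_{-1,p}.$$
\end{lem}
\begin{proof}
By \eqref{Ns}, each moment of $|\tau_t-s|\le\Lambda|t-A_s|$ is bounded. Let $O_b$ be the event that $I_b$ meets the interval between $s$ and $\tau_t$. Then $\sum_b\P(O_b)^{1/(2p)}\lesssim1$.

The signed measure $\Xi=L\ell_0+\cN_{\tau_t}-\cN_s$ satisfies $|\Xi|\lesssim\ell_0+\sum_b1_{O_b}\ell_b$. So \eqref{block} and H\"older's inequality give $\|\tD_j\Xi\|_{L^p(\P\otimes\m)}\lesssim2^{j\theta}$. Moreover,
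$$t(\sE_J-\sE_0)\mu_t^\tau=(\sE_J-\sE_0)(\Xi+LZ_n^0+LZ_n^1).$$
Use \eqref{WJ}, and apply Lemma \ref{alp} to $\Xi$.
\end{proof}

Our feedback rule moves a number towards zero as fast as a budget permits. Given random inputs $e_i$ and deterministic budgets $\delta_i\ge0$, define
\begin{equation}\label{rule}
r_0=0,\qquad v_i=-{\rm sgn}(r_{i-1})\min\{|r_{i-1}|,\delta_i\},\qquad r_i=r_{i-1}+v_i+e_i .
\end{equation}

\begin{lem}\label{shr}
Fix $n\in\N$, $h_0\ge1$ and $\Theta>0$. Suppose that
$$\|e^*(n,h)\|_{L^{4p}(\P)}\lesssim\Theta(h/h_0)^{1/2},\qquad\sum_{n-h<i\le n}\delta_i\gtrsim\Theta(h/h_0)^{3/4},$$
the first for all $h\ge h_0$ and the second for all integers $h\in[h_0,n]$. Then $\|r_n\|_{L^p(\P)}\lesssim\Theta$.
\end{lem}
\begin{proof}
We have $\pm r_i\le(\pm r_{i-1}-\delta_i)_+\pm e_i$. Iterating, as for Lindley's queueing recursion,
$$|r_n|\le\max_{0\le h<n}\Big(\Big|\sum_{i=n-h}^ne_i\Big|-\sum_{n-h<i\le n}\delta_i\Big)
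\le e^*(n,h_0)+\sum_{l\ge0}\big(e^*(n,2^{l+1}h_0)-c\Theta2^{3l/4}\big)_+ .$$
Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the $l$-th term has $L^p(\P)$ norm $\lesssim\Theta2^{-l/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{TU}}
\begin{proof}[Proof of Theorem \ref{TU}(1)]
Start with the controls $u\equiv0$. Let $n$ and $s$ be as in \eqref{Ns}, let $\nu=\cN_s/t$, and let $J$ be the largest integer with $2^{J\theta}\le n$. By \eqref{block}, \eqref{max} and \eqref{Ns},
\begin{equation}\label{bad}
\|\sE_j\nu-1\|_{L^q(\P\otimes\m)}\lesssim2^{(j-J)\theta/2},\quad0\le j\le J .
\end{equation}
Call a cube $Q$ bad if $|\nu(Q)/\m(Q)-1|>\kappa$. If $\T^d$ is bad, use the identity clock. Otherwise start from $\T^d$, and keep subdividing every cube of level less than $J$ that has no bad child. This ends with a partition $\mathcal Q$ containing no bad cube.

At times $v\le s$ with $Y_v\in Q\in\mathcal Q$, multiply the weight by $\m(Q)/\nu(Q)$. The new weight lies in $[\Lambda^{-1},\Lambda]$ and has integral $t$ over $[0,s]$. Hence the new clock has $\tau_t=s$ and $\mu_t^\tau(Q)=\m(Q)$ for all $Q\in\mathcal Q$, and we can transport inside each of these cubes. A cube of $\mathcal Q$ of level $j<J$ has a bad child. Thus \eqref{bad} with $q>2p/\theta$ yields
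$$\E[\W_p^p(\mu_t^\tau,\m)]\lesssim\sum_{j=0}^J2^{-jp}\,2^{(j-J)\theta q/2}\lesssim2^{-Jp}\asymp t^{-p/\theta},$$
where the term $j=0$ also covers the event that $\T^d$ is bad.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TU}(2)]
For each $\psi\in\widetilde\Psi_j$, $j\ge0$, run \eqref{rule} with inputs $\xi_i[\psi]$ and the budgets $\delta_{j,i}$ specified below. Call the resulting sequences $v^\psi$ and $r^\psi$, and put $u_i=\sum_\psi v_i^\psi\psi$. This is a recursive definition, since $v_i^\psi$ depends only on $\xi_1,\dots,\xi_{i-1}$.

In each case $\sum_j\delta_{j,i}\lesssim c$ uniformly in $i$, and we take $c$ so small that $|u_i|\le\kappa$. By orthogonality $Z_n[\psi]=r_n^\psi$. Let $n=n(t)$. If Lemma \ref{shr} applies at level $j$ with $\Theta=\Theta_j$, then Lemma \ref{alp} gives
$$\E\|(\sE_J-\sE_0)Z_n\|_{-1,p}\lesssim\Sigma_J:=\Big(\sum_{j\le J}4^{-j}\Theta_j^2\Big)^{1/2}.$$
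We shall always have $\Theta_0=1$ and $\Theta_j\ge2^{j\theta}$, for every $p$. Hence Lemma \ref{trans} gives $\E[\W_p(\mu_t^\tau,\m)]\lesssim2^{-J}+\Sigma_J/t$. The first hypothesis of Lemma \ref{shr} will always be \eqref{max}. Write $\langle x\rangle=\min\{x,1/x\}$.

(a) Let $\theta<1$. Take $\delta_{j,i}=c2^{-j(1-\theta)/2}$. Lemma \ref{shr} applies with $h_0=2^j$ and $\Theta_j=2^{j(1+\theta)/2}$. Then $\Sigma_J\lesssim1$, and we let $J\to\infty$.

(b) Let $\theta>1$. Fix $0<\vv<1-1/\theta$. Take $\delta_{0,i}=c$ and $\delta_{j,i}=c\langle2^{j\theta}/i\rangle^\vv$ for $j\ge1$. Let $J$ be the largest integer with $2^{J\theta}\le n$. For $1\le j\le J$ and $n/2<i\le n$ we have $\delta_{j,i}\gtrsim\delta:=(2^{j\theta}/n)^\vv$. So Lemma \ref{shr} applies with $h_0=2^{j\theta}/\delta^2$ and $\Theta_j=2^{j\theta}/\delta$. For $j=0$ it applies with $h_0=\Theta_0=1$. Hence $\Sigma_J\lesssim2^{J(\theta-1)}\asymp t^{1-1/\theta}$.

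(c) Let $\theta=1$. Take $\delta_{j,i}=c\langle2^j/(1+|n-i|)\rangle^{1/4}$. For integers $2^j\le h\le n$, the indices with $h/2<1+n-i\le h$ show that
$$\sum_{n-h<i\le n}\delta_{j,i}\gtrsim h(2^j/h)^{1/4}=2^j(h/2^j)^{3/4}.$$
So Lemma \ref{shr} applies with $h_0=\Theta_j=2^j$. Choosing $2^J\asymp t$ gives $\Sigma_J\lesssim\sqrt{\log t}$.

The budgets depend on $t$ only in case (c).
\end{proof}

\section{Lower bounds}\label{SL}
In this section $B\in\mathbf B^\alpha\cap\mathbf B_\alpha$. A \emph{selected time} is a stopping time $\sigma=\lceil\tau_{t'}\rceil$, where $\tau$ is an adapted clock and $t'\ge0$ is deterministic. Every nonnegative integer is a selected time.

By \eqref{neg} we can fix $y_0>0$ with $\P(S_1\ge y_0)\ge3/4$. Let $\Upsilon_s$ be the Lipschitz constant of $M_s$ on $[y_0,\infty)$. Lemma \ref{drift} in the appendix provides a constant $\Upsilon$ such that
\begin{equation}\label{tight}
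\P(\Upsilon_\sigma\le\Upsilon)\ge1/2\quad\text{for every selected time }\sigma .
\end{equation}

\subsection{Visits that no weight can cancel}
Fix a smooth radial probability density $\varphi$ on $\R^d$ that is positive exactly on the open unit ball.

\begin{lem}\label{visit}
Let $\theta>0$. There are $K\ge2$ and $r_0,c_0,C_0,c_1>0$ such that the following holds for $\chi=\varphi-\varphi_K$. Let $\sigma$ be a selected time, $r\le r_0$ and $1\le h\le(Kr)^{-\theta}$. Then there is a random set $G\subset\T^d$ with these properties.
\begin{itemize}
\item[\rm(i)] For every $\F_\sigma$-measurable random set $E\subset\T^d$,
$$\E[\m(G\setminus E)]\ge hr^\theta\big(c_0-C_0\E[\m(E)]\big).$$
\item[\rm(ii)] For every $x\in G$, every $s\in[\sigma+h+1,\sigma+3\Lambda^2h]$ and every weight $w$,
$$\int_\sigma^sw_v\,\chi_r(x-Y_v)\,\d v\ge c_1r^{-\theta}.$$
\end{itemize}
\end{lem}
\begin{proof}
We take $r_0\le1/(4K)$ and put
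$$a(x)=\int_{\sigma+1}^{\sigma+h+1}\varphi_r(x-Y_v)\,\d v,\qquad b(x)=\int_\sigma^{\sigma+3\Lambda^2h}\varphi_{Kr}(x-Y_v)\,\d v .$$
Then $\m(a)=h$. We claim that, with constants independent of $K$,
\begin{equation}\label{three}
\E[\m(a^3)]\lesssim hr^{-2\theta},\qquad\E[\m(ab)]\lesssim h(Kr)^{-\theta},\qquad\E[\m(a^2)]\gtrsim hr^{-\theta}.
\end{equation}
The first bound follows from \eqref{kac}. For the second, $\m(ab)$ is at most the integral of $(\varphi_r*\varphi_{Kr})(Y_{v'}-Y_v)$ over $v,v'\in[\sigma,\sigma+3\Lambda^2h]$. Condition at the earlier time, and apply \eqref{green} at scale $Kr$.

For the third bound, let $1\le v<v'\le h+1$ with $v'-v\le r^\gamma$. Since $B\in\mathbf B_\alpha$,
$$\P(S_u>y)\le2\,\E[1-e^{-S_u/y}]\le2uB(1/y)\lesssim uy^{-\alpha},\quad0<y\le1 .$$
So for a large constant $C_1$ and all small $r$, each of the three independent events
$$\{\Upsilon_\sigma\le\Upsilon\},\qquad\{S_1^{(\sigma)}\ge y_0\},\qquad\{S^{(\sigma)}_{v'}-S^{(\sigma)}_v\le C_1r^{1/H}\}$$
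has probability at least $1/2$. On their intersection, consider the two parts of \eqref{MR} between $S^{(\sigma)}_v$ and $S^{(\sigma)}_{v'}$. The increment of $M_\sigma$ has norm at most $\Upsilon C_1r^{1/H}$, which is at most $r/2$ for small $r$ because $H<1$. Given $\F_\sigma$ and $S^{(\sigma)}$, the increment of $R_\sigma$ is centered Gaussian with covariance at most $C_1^{2H}r^2{\rm I}_d$. Therefore
$$\P\big(\rho(Y_{\sigma+v},Y_{\sigma+v'})\le r\big)\gtrsim1.$$
The pairs $(v,v')$ considered have area at least $hr^\gamma/2$, and $\varphi_r*\varphi_r\gtrsim r^{-d}$ on the ball of radius $r$. This completes the proof of \eqref{three}.

Let $G=\{a\ge\vv r^{-\theta},\ a\ge2\Lambda^2b\}$. On $G$ the integral in (ii) is at least $a/\Lambda-\Lambda b\ge a/(2\Lambda)$, so (ii) holds with $c_1=\vv/(2\Lambda)$. Next,
$$a^2\le a^21_G+\vv r^{-\theta}a+2\Lambda^2ab .$$
For $\vv$ small and $K$ large, \eqref{three} thus gives $\E[\m(a^21_G)]\gtrsim hr^{-\theta}$. By H\"older's inequality,
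$$\E[\m(G)]\ge\frac{(\E[\m(a^21_G)])^3}{(\E[\m(a^3)])^2}\ge c_0hr^\theta .$$
Finally $\E[a(x)\,|\,\F_\sigma]\lesssim h$ by \eqref{omega}, so $\P(x\in G\,|\,\F_\sigma)\le C_0hr^\theta$. These two estimates prove (i).
\end{proof}

We keep this $\chi$ from now on. For a given clock, and a set $\cJ$ of $N$ integers $j$ with $2^{-j}\le r_0$, put
$$z_j(s)=2^{-j}\cN_s*\chi_{2^{-j}},\qquad\phi(s,\lambda)=\frac1N\sum_{j\in\cJ}\m(|z_j(s)|>\lambda),$$
$$\cW_s=\sup\{\cN_s(f):\ {\rm Lip}(f)\le1,\ \m(f)=0\}.$$
By Kantorovich duality, $\cW_{\tau_t}=t\,\W_1(\mu_t^\tau,\m)$. By homogeneity, \eqref{LP2} becomes
\begin{equation}\label{Wz}
\cW_s\gtrsim\|z_j(s)\|_1,\qquad\cW_s\gtrsim\lambda\sqrt N\,\phi(s,\lambda)^{3/2}.
\end{equation}

\subsection{Proof of Theorem \ref{TL}}
\begin{proof}[Proof of Theorem \ref{TL}(1)]
Take $\sigma=0$ and $h=t/(2\Lambda)$, so that $h+1\le\tau_t\le3\Lambda^2h$ for every clock. Let $r=2^{-j}$ be the largest dyadic number with $h\le(Kr)^{-\theta}$. Lemma \ref{visit} with $E=\emptyset$, together with \eqref{Wz}, gives
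$$\E[\cW_{\tau_t}]\gtrsim r^{1-\theta}\,\E[\m(G)]\gtrsim hr\asymp t^{1-1/\theta}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{TL}(2)]
The case $\theta>1$ is contained in (1). Two cases remain.

\textbf{Part 1.} Let $\theta<1$. Put $\sigma=\lceil\tau_{t-6\Lambda}\rceil$. Then $A_{\sigma+1}\le t-4\Lambda$ and $\tau_t\le\sigma+6\Lambda^2$. Let $f(x)=\cos(2\pi x_1)$, and choose an $\F_\sigma$-measurable sign $\varsigma$ with $\varsigma\cN_\sigma(f)\ge0$. Fix $y_1>y_0$ with $\P(S_{6\Lambda^2}\le y_1)\ge3/4$.

Denote first coordinates by $M^1_\sigma$ and $R^1_\sigma$. Choose an $\F_\sigma$-measurable $x_0\in\frac12\Z$ with $\cos(2\pi x_0)=\varsigma$ and $|x_0-M_\sigma^1(y_0)|\le1$. On $\{\Upsilon_\sigma\le\Upsilon\}$, the function $x_0-M^1_\sigma$ belongs to a fixed compact subset of $C[y_0,y_1]$.

The law of $R^1_\sigma$ has full support in $C[y_0,y_1]$, because its Cameron--Martin space contains $y^{H+1/2}$ times any polynomial. Cover the compact set by finitely many balls of radius $1/12$. It follows that on $\{\Upsilon_\sigma\le\Upsilon\}$,
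$$\P\Big(\sup_{[y_0,y_1]}|M_\sigma^1+R_\sigma^1-x_0|\le1/6\,\Big|\,\F_\sigma\Big)\gtrsim1 .$$
Independently, $y_0\le S_1^{(\sigma)}\le S^{(\sigma)}_{6\Lambda^2}\le y_1$ with probability at least $1/2$. By \eqref{tight}, with probability $\gtrsim1$ we therefore have $\varsigma f(Y_v)\ge1/2$ for all $v\in[\sigma+1,\tau_t]$. In that event
$$\varsigma\cN_{\tau_t}(f)\ge-\Lambda+\tfrac12\cdot4\Lambda=\Lambda.$$
Hence $\E[\cW_{\tau_t}]\gtrsim1$.

\textbf{Part 2.} Let $\theta=1$ and $\cJ=\{j:t^{1/4}\le2^j\le t^{1/2}\}$. Fix a small $\vv\le1/K$. For $j\in\cJ$ put
$$r=2^{-j},\qquad h=\vv2^j,\qquad\sigma=\lceil\tau_{t-\Lambda(h+2)}\rceil .$$
For large $t$ we have $h\ge1$, $\sigma+h+1\le\tau_t\le\sigma+3\Lambda^2h$ and $t-A_\sigma\le3\Lambda h$. Let $E=\{|z_j(\sigma)|>c_1/2\}$, and let $G$ be given by Lemma \ref{visit}.

If $\E[\m(E)]\le c_0/(2C_0)$, then $\E[\m(G\setminus E)]\ge\vv c_0/2$, and $z_j(\tau_t)\ge c_1/2$ on $G\setminus E$. Otherwise we use $\|z_j(\tau_t)-z_j(\sigma)\|_1\le6\Lambda\vv$, which gives
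$$\E[\m(|z_j(\tau_t)|>c_1/4)]\ge\frac{c_0}{2C_0}-\frac{24\Lambda\vv}{c_1}\ge\frac{c_0}{4C_0}$$
for small $\vv$. Combining the two cases and averaging over $j$, we get $\E[\phi(\tau_t,c_1/4)]\gtrsim1$. Now \eqref{Wz} and Jensen's inequality give $\E[\cW_{\tau_t}]\gtrsim\sqrt{\log t}$.
\end{proof}

\section{One clock for all times: proof of Theorem \ref{TC}}\label{SC}
Throughout this section $\theta=1$.

\subsection{The construction}
We work with one stream of Section \ref{red}, and put $\G_i=\G_0$ for $i<0$. Dividing the budget equally among $N$ levels would leave only $1/N$ for each. We need $N^{-1/2}$, and a Riesz product provides it.

Define $k(i)$ by $2^{k(i)-1}\le i<2^{k(i)}$. For a large integer $K_0$ let $h_{k,j}=K_0k2^j$. Let $J_k$ be the largest $j\ge1$ with $2h_{k,j}\le2^k$, or $0$ if there is none. Then $J_k\le k$. For $1\le j\le J_k$ set
$$a_{k,j}(n)=-\frac1{h_{k,j}}\sum_{\substack{i\ge1:\ k(i)=k\\ h_{k,j}\le n-i<2h_{k,j}}}\sD_j\xi_i .$$
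These functions form a plan to cancel $\sD_j\xi_i$ in $h_{k,j}$ equal parts. They vanish unless $k\in\{k(n)-1,k(n)\}$. The delays are chosen so that
\begin{equation}\label{lag}
a_{k,j}(n)\text{ is }\G_{n-h_{k,j}}\text{-measurable},\qquad\E[a_{k,j}(n)\,|\,\G_{n-h_{k,j+1}}]=0 .
\end{equation}
With $\eta=\kappa/8$ and $\ii=\sqrt{-1}$, define
$$\Pi_k(n)=\prod_{j=1}^{J_k}\Big(1+\frac{\ii\,a_{k,j}(n)}\eta\Big),\quad U_k(n)=\eta\,{\rm Im}\,\Pi_k(n),\quad\bar U_k(n)=U_k(n)1_{\{\|\Pi_k(n)\|_\infty\le2\}}.$$
Telescoping gives
\begin{equation}\label{tel}
U_k(n)=\sum_{j=1}^{J_k}a_{k,j}(n)\,{\rm Re}\prod_{l<j}\Big(1+\frac{\ii\,a_{k,l}(n)}\eta\Big).
\end{equation}
The product in the $j$-th term is constant on the cubes of $\cD_{j-1}$. So that term equals $\sD_jU_k(n)$, and both $U_k(n)$ and $\bar U_k(n)$ have integral zero.

\begin{lem}\label{riesz}
If $K_0$ is large enough, then for all $q\ge2$, uniformly in $k,j,n$ and $x\in\T^d$,
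\begin{equation}\label{ab}
\|a_{k,j}(n)(x)\|_{L^q(\P)}\lesssim k^{-1/2},\qquad\|\Pi_k(n)(x)\|_{L^q(\P)}\lesssim1 .
\end{equation}
Moreover, $\sum_{k,n}\E\|U_k(n)-\bar U_k(n)\|_\infty<\infty$.
\end{lem}
\begin{proof}
Write $a_j=a_{k,j}(n)(x)$. By \eqref{mom} and Bernstein's inequality for martingales,
$$\P(|a_j|>y\,|\,\G_{n-h_{k,j+1}})\le2\exp(-cK_0k\min\{y^2,y\}),$$
where $c$ does not depend on $K_0$. This proves the first bound in \eqref{ab}.

We have $(1+y^2/\eta^2)^{(d+3)k/2}\le\exp(Ck\min\{y^2,|y|\})$ with $C=C(d,\eta)$. So we can fix $K_0$ such that
$$\E\big[|1+\ii a_j/\eta|^{(d+3)k}\,\big|\,\G_{n-h_{k,j+1}}\big]\le2 .$$
By \eqref{lag} we may integrate out the factors in the order $j=1,2,\dots$. This gives $\E|\Pi_k(n)(x)|^{(d+3)k}\le2^k$, and the second bound follows for $k\ge q$. For the finitely many other $k$, the product is bounded deterministically.

Finally, $\Pi_k(n)$ is constant on the cubes of $\cD_k$. Hence
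$$\E\|U_k(n)-\bar U_k(n)\|_\infty\le2\eta\,\E\big(\|\Pi_k(n)\|_\infty/2\big)^{(d+3)k}\le2\eta\,4^{-k}.$$
Only $n<2^{k+1}$ contribute, so the series converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TC}(1)]
We use the rule \eqref{rule} to correct the total mass, and the difference between the Riesz product and the plan. Let
$$e_i=\sD_0\xi_i+\sum_k\Big(U_k(i)-\sum_{j=1}^{J_k}a_{k,j}(i)\Big).$$
For $\psi\in\Psi_j$, run \eqref{rule} with inputs $e_i[\psi]$ and budgets
$$\delta_{0,i}=c,\qquad\delta_{j,i}=\frac c{k(i)}1_{\{j\le k(i)\}},\quad j\ge1 .$$
Put $v_i=\sum_\psi v_i^\psi\psi$, $r_i=\sum_\psi r_i^\psi\psi$ and $u_i=v_i+\sum_k\bar U_k(i)$. Then $u_i$ is $\G_{i-1}$-measurable, and $|u_i|\le\kappa/2+4\eta=\kappa$ for small $c$. The resulting clock depends on neither $t$ nor $p$.

Let $n=n(t)$ and $N=k(n)\asymp\log t$. The mass $Z_n(\T^d)$ equals $r_n^\psi$ for $\psi=1$. It is bounded in every $L^q(\P)$, by \eqref{max} and Lemma \ref{shr} with $h_0=\Theta=1$. By Lemma \ref{trans} with $J=N$, it suffices to prove $\E\|(\sE_N-\sE_0)Z_n\|_{-1,p}\lesssim N$. We have $(\sE_N-\sE_0)Z_n=T_1+T_2+T_3$, where
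$$T_1=\sum_{i\le n}\Big(\sum_{j=1}^N\sD_j\xi_i+\sum_{k,j}a_{k,j}(i)\Big),\quad T_2=\sum_{j=1}^N\sD_jr_n,\quad T_3=\sum_{i\le n}\sum_k\big(\bar U_k(i)-U_k(i)\big).$$
Lemma \ref{riesz} and \eqref{poin} give $\E\|T_3\|_{-1,p}\lesssim1$.

\textbf{The term $T_1$.} Collecting terms,
$$T_1=\sum_{i\le n}\sum_{j=1}^N\beta_{i,j}\sD_j\xi_i$$
with deterministic $\beta_{i,j}\in[0,1]$. If $\beta_{i,j}\ne0$, then either $n-i<2h_{k(i),j}$, or $j>J_{k(i)}$ and hence $i<2h_{k(i),j}$. In both cases
$$2^{-j}\lesssim\pi_i:=\min\Big\{1,\frac N{\min\{i,n-i+1\}}\Big\}.$$
Note that $\sum_{i\le n}\pi_i\lesssim N^2$.

For $j\ge1$, a Haar function $\psi\in\Psi_j$ equals ${\rm div}F_\psi$, where $F_\psi$ is supported in the same cube and $|F_\psi|\le2^{-j}$. To see this, integrate $\psi$ in a direction in which it has mean zero. Thus $T_1={\rm div}\sum_iF_i$, with
$$F_i=\sum_{j=1}^N\beta_{i,j}\sum_{\psi\in\Psi_j}\xi_i[\psi]F_\psi .$$
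For fixed $x$, the $F_i(x)$ are martingale differences. By \eqref{mom},
$$\E[|F_i(x)|^q\,|\,\G_{i-1}]^{1/q}\lesssim\sum_{j:\,\beta_{i,j}\ne0}2^{-j}2^{j(1-1/q)}\lesssim\pi_i^{1/q}.$$
Using this with $q=2$ and $q=p$ in \eqref{ros} gives $\E|\sum_iF_i(x)|^p\lesssim N^p$. Hence $\E\|T_1\|_{-1,p}\lesssim N$.

\textbf{The term $T_2$.} Fix $j\ge1$ and a point $x$, which we omit from the notation. By \eqref{tel} and a second telescoping,
$$\sD_je_i=\sum_{k:\,J_k\ge j}\ \sum_{l=1}^{j-1}b_{k,l}(i),\qquad
b_{k,l}(i):=a_{k,l}(i)\,a_{k,j}(i)\,{\rm Re}\Big[\frac\ii\eta\prod_{l<l'<j}\Big(1+\frac{\ii\,a_{k,l'}(i)}\eta\Big)\Big].$$
A partial product has modulus at most $|\Pi_k(i)|$, so \eqref{ab} gives $\|b_{k,l}(i)\|_{L^q(\P)}\lesssim1/k$.

By \eqref{lag}, $b_{k,l}(i)$ is $\G_{i-h_{k,l}}$-measurable and has mean zero given $\G_{i-2h_{k,l}}$. It is therefore a martingale difference sequence along each residue class modulo $h_{k,l}$. It vanishes for $i\ge2^{k+1}$. Let $h\ge h_0:=K_0N2^j$ and $k\le N$, so that $\min\{h,2^k\}\ge h_{k,l}$. Apply \eqref{ros} to each residue class and add the results:
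$$\sum_{l<j}\|b_{k,l}^*(n,h)\|_{L^q(\P)}\lesssim\sum_{l<j}\frac{(h_{k,l}\min\{h,2^k\})^{1/2}}k\lesssim\Big(\frac{2^j\min\{h,2^k\}}k\Big)^{1/2}.$$
Now sum over $k$. If $h\le n/2$, only $N-2\le k\le N$ contribute. If $h>n/2$, use $\sum_{k\le N}(2^k/k)^{1/2}\lesssim(h/N)^{1/2}$. For $\psi\in\Psi_j$, the coefficient $e_i[\psi]$ is a signed average of $2^d$ values of $\sD_je_i$. Therefore
$$\|e[\psi]^*(n,h)\|_{L^q(\P)}\lesssim(2^jh/N)^{1/2}\asymp2^j(h/h_0)^{1/2}.$$

If $h_0\le h\le n$, then $j\le N-1\le k(i)$ for $n/2<i\le n$. Hence
$$\sum_{n-h<i\le n}\delta_{j,i}\gtrsim h/N\asymp2^jh/h_0.$$
Lemma \ref{shr} now gives $\|r_n^\psi\|_{L^p(\P)}\lesssim2^j$. By \eqref{poin}, $\E\|\sD_jr_n\|_{-1,p}\lesssim1$, and so $\E\|T_2\|_{-1,p}\lesssim N$.
\end{proof}

\subsection{The lower bound}
The proof follows a convex functional of $N$ scales. Visits raise it at a rate proportional to $N$, whereas the clock can lower it only at a rate proportional to $\sqrt N$.

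\begin{proof}[Proof of Theorem \ref{TC}(2)]
We use the notation of Section \ref{SL} with $\cJ=\{j:T^{1/4}\le2^j\le T^{1/2}\}$, so that $N\asymp\log T$. Let $n_0=\lfloor T/(2\Lambda)\rfloor$. Since $s\mapsto\cW_s$ is $\Lambda\sqrt d$-Lipschitz,
$$\int_0^Tt\,\W_1(\mu_t^\tau,\m)\,\d t=\int_0^{\tau_T}\cW_sw_s\,\d s\ge\frac2\Lambda\sum_{n=0}^{n_0-1}\cW_{2n}-Cn_0 .$$
So it suffices to prove $\sum_{n<n_0}\E[\cW_{2n}]\gtrsim n_0N$. We may assume that $\E[\cW_{2n_1}]\le N$ for some integer $n_1\in[n_0/2,n_0)$, since otherwise we are done.

Let $\lambda=\vv\sqrt N$, where $\vv$ is a small constant chosen below, and let $T$ be so large that $\lambda\ge c_1$. Define
$$\Phi(z)=\sqrt{\lambda^2+z^2}-\lambda,\qquad V_n=\sum_{j\in\cJ}2^j\,\m\big(\Phi(z_j(2n))\big).$$
Then $V_0=0$. Since $\Phi(z)\le|z|$, \eqref{Wz} gives $\E[V_{n_1}]\lesssim N\sqrt T$. The function $\Phi$ is convex, $|\Phi'|\le1$, and $\Phi''\gtrsim1/\lambda$ on $[-2\lambda,2\lambda]$. Thus
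$$\Phi(z+y)-\Phi(z)\ge\Phi'(z)y+\frac c\lambda1_{\{|z|\le\lambda,\ y\ge c_1\}}.$$

Let $G_{j,n}$ be the set of Lemma \ref{visit} for $\sigma=2n$, $h=1$ and $r=2^{-j}$. On this set $z_j(2n+2)-z_j(2n)\ge c_1$. As $\chi$ is even, we obtain
\begin{equation}\label{dV}
V_{n+1}-V_n\ge\int_{2n}^{2n+2}w_sf_n(Y_s)\,\d s+\frac c\lambda\sum_{j\in\cJ}2^j\,\m\big(G_{j,n}\setminus\{|z_j(2n)|>\lambda\}\big),
\end{equation}
where $f_n=\sum_{j\in\cJ}\chi_{2^{-j}}*\Phi'(z_j(2n))$.

The function $f_n$ is $\F_{2n}$-measurable, and $\|f_n\|_4\lesssim\sqrt N$ by \eqref{LP1}. Since $\gamma=d-1>0$, we have $d\ge2$ and $d/\gamma\le2$. So \eqref{omega} gives
$$\E\int_{2n}^{2n+2}w_s|f_n(Y_s)|\,\d s\lesssim\sqrt N\int_0^2(1+\omega(v))^{1/4}\,\d v\lesssim\sqrt N .$$
Take expectations in \eqref{dV} and use Lemma \ref{visit}(i):
$$\E[V_{n+1}-V_n]\ge-C\sqrt N+\frac{c\sqrt N}\vv\big(c_0-C_0\E[\phi(2n,\lambda)]\big).$$
Here $c$ and $C$ do not depend on $\vv$. Averaging over $0\le n<n_1$ yields
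$$c_0-\frac{C_0}{n_1}\sum_{n<n_1}\E[\phi(2n,\lambda)]\le C'\vv\Big(1+\frac{\sqrt{NT}}{n_1}\Big)\le2C'\vv$$
for large $T$. Choose $\vv=c_0/(4C')$. Then the average of $\E[\phi(2n,\lambda)]$ is at least $c_0/(2C_0)$. By \eqref{Wz} and Jensen's inequality,
$$\frac1{n_1}\sum_{n<n_1}\E[\cW_{2n}]\gtrsim\lambda\sqrt N=\vv N.$$
Since $n_1\ge n_0/2$, this finishes the proof.
\end{proof}

\appendix
\section{Appendix}
An adapted clock can choose $\tau_{t'}$ from an interval of length comparable to $t'$. It might therefore try to reach a time at which the predictable part $M_s$ of the fBM is unusually steep. The next lemma rules this out, and \eqref{tight} follows from it by Markov's inequality.

\begin{lem}\label{drift}
Let $B\in\mathbf B^\alpha$ with $\alpha\in(0,1]$, and $y_0>0$. Then $\E[\Upsilon_\sigma]\le C(y_0)$ for every adapted clock, every $t'\ge0$ and $\sigma=\lceil\tau_{t'}\rceil$.
\end{lem}
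\begin{proof}
For $H=1/2$ the function $M_s$ is constant, so let $H\ne1/2$. For $y>0$,
$$M_n''(y)=c\int_{-\infty}^{S_n}(S_n+y-z)^{H-5/2}\,\d W_z ,$$
and $M_n'(y)\to0$ in $L^2(\P)$ as $y\to\infty$. Hence $\Upsilon_n\le\int_{y_0}^\infty|M_n''(y)|\,\d y$.

Put $S_s=A_s=s$ for $s<0$. Let $I_{n,0}=(S_{n-1},S_n]$, and $I_{n,k}=(S_{n-2^k},S_{n-2^{k-1}}]$ for $k\ge1$. Then $\Upsilon_n\lesssim\sum_{k\ge0}\Upsilon_{n,k}$, where
$$\Upsilon_{n,k}=\int_{y_0}^\infty\Big|\int_{I_{n,k}}(S_n+y-z)^{H-5/2}\,\d W_z\Big|\,\d y .$$
Given $S$, the inner integral is centered Gaussian. Its standard deviation is $\lesssim(y+S_n-S_{n-2^{k-1}})^{H-2}$ for $k\ge1$, and $\lesssim y^{H-2}$ for $k=0$. By Minkowski's inequality and \eqref{neg}, uniformly in $n\ge0$,
$$\|\Upsilon_{n,k}\|_{L^q(\P)}\lesssim2^{-k(1-H)}.$$

The event $\{\sigma=n\}$ is contained in
$$O_{n,k}=\{|A_{n-2^k}-t'|\le\Lambda2^k\}.$$
If $n\ge2^k$, then $O_{n,k}\in\F_{n-2^k}$, while $\Upsilon_{n,k}$ depends only on the subsequent increments of $S$ and $W$. If $n<2^k$, then $O_{n,k}$ is deterministic. In both cases $O_{n,k}$ is independent of $\Upsilon_{n,k}$.

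Since $A$ increases at speed at least $1/\Lambda$, we have $\sum_n1_{O_{n,k}}\lesssim2^k$. Therefore
$$\E[\Upsilon_{\sigma,k}^q]\le\sum_n\P(O_{n,k})\,\E[\Upsilon_{n,k}^q]\lesssim2^k\,2^{-kq(1-H)}.$$
Take $q>1/(1-H)$ and sum the $L^q(\P)$ norms over $k$.
\end{proof}

\end{document}
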